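\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb,paralist}

\newcommand{\hex}{\textsc{hex}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\hat{\mathbf{A}}}
\newcommand{\Ph}{\hat{\Pi}}
\newcommand{\id}[1]{\&\mathit{id}[#1]()}
\DeclareMathOperator{\naf}{not}
\newcommand{\leanparagraph}[1]{\smallskip\noindent\textbf{#1}. }

\title{A Short Proof of the E-Cycle Criterion for \hex-Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A \hex-program can be evaluated by guessing the values of its external atoms,
solving an ordinary program, and verifying the guess. In general, the result
must then be checked for unfounded sets. Eiter, Fink, Krennwallner, Redl and
Sch\"uller showed that for finite ground programs this check is redundant
unless there is an e-cycle, i.e., a dependency cycle through the input of an
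external atom. We give a short direct proof, which inspects a single literal
of a single rule and uses no auxiliary lemma. It establishes the theorem for
disjunctive programs with arbitrary, possibly nonmonotonic, external atoms
whose values are determined by their inputs, and it only needs directed
e-cycles to be excluded.
\end{abstract}
\begin{keywords}
Answer Set Programming, External Atoms, Unfounded Sets, FLP Semantics
\end{keywords}

\section{Introduction}

\hex-programs~\cite{eist} are answer set programs whose rules may query
external sources. Their answer sets are defined by means of the
FLP-reduct~\cite{flp}. To evaluate a program $\Pi$, one replaces its external
atoms by guessed ordinary atoms, solves the resulting program $\Ph$, and keeps
the solutions in which the guesses are correct. Such a candidate may still
contain atoms that justify one another only through an external source. A
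search for unfounded sets (UFS) is used to rule this out.

Eiter et al.~\cite{efkrs}, see also the journal article~\cite{jair}, found a
syntactic condition under which the search can be omitted. Their main result
\cite[Proposition~1 and Corollary~1]{efkrs} says, for finite ground programs,
that a nonempty unfounded set of $\Pi$ without an \emph{e-cycle} gives rise to
a nonempty unfounded set of $\Ph$. Their proof shrinks the given set by
repeatedly removing so-called cuts. It shows that a suitable cut exists, that
its removal preserves unfoundedness, and that the final set is unfounded for
$\Ph$ as well.

We show that no shrinking is needed. Our contributions are as follows.

\begin{compactitem}
\item We give a \emph{direct proof} of this result (Theorem~\ref{thm:main} and
Corollary~\ref{cor:skip}). Start at any atom of the unfounded set and collect
what it reaches in that set by ordinary dependencies. If a rule of $\Ph$
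supports the collected atoms, that rule has an external dependency leading
back into the unfounded set. If this happens for every starting atom, the
dependencies close a cycle.

\item We note that the \emph{same proof} applies to a smaller dependency
graph. It uses neither the reversed edges of~\cite{efkrs}, nor rules outside
the reduct, nor antimonotone external literals.
\end{compactitem}

The pattern of the argument is that of Fages' theorem~\cite{fages}, in the
style of~\cite{fl}, with single atoms replaced by reachable sets. It is the
proof that we offer as new. The criterion is known, and so are refinements and
analogues of it~\cite{ek,hl}, which we discuss in
Section~\ref{sec:conclusion}. For completeness,
Section~\ref{sec:decomposition} also derives the component-wise criterion
of~\cite{efkrs}.

\section{Preliminaries}

We use the notions of~\cite{efkrs}, writing interpretations as sets of true
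atoms. Programs are ground and finite, as in the proof given there.

\leanparagraph{Syntax}
A \emph{\hex-program} $\Pi$ is a set of rules $r$ of the form
\[
a_1\lor\dots\lor a_k\leftarrow b_1,\dots,b_m,\naf b_{m+1},\dots,\naf b_n .
\]
Each $a_i$ is an ordinary atom, and each $b_j$ is an ordinary atom or an
\emph{external atom} $\&g[\mathbf{p}](\mathbf{c})$. We write $H(r)$ for the set
of head atoms, $B(r)$ for the set of body literals, and $A(\Pi)$ for the set
of ordinary atoms of $\Pi$. An \emph{external literal} is an external atom
$\&g[\mathbf{p}](\mathbf{c})$ or its default negation. Its \emph{inputs} are
the atoms of $A(\Pi)$ whose predicate occurs in the list $\mathbf{p}$.

\leanparagraph{Semantics}
An \emph{interpretation} is a set $\A\subseteq A(\Pi)$. An external source
sees only its inputs: the value of an external atom under $\A$ is an arbitrary
function of the set of its inputs that lie in $\A$. In examples, $\id{p}$ is
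true iff $p$ is. The \emph{FLP-reduct} is
$f\Pi^{\A}=\{r\in\Pi\mid \A\models B(r)\}$, and $\A$ is an \emph{answer set}
of $\Pi$ iff it is a $\subseteq$-minimal model of $f\Pi^{\A}$. For programs
without external atoms, these are the usual answer sets~\cite{flp}.

\leanparagraph{Evaluation}
For each external atom $x$ of $\Pi$, take fresh ordinary atoms $e_x$ and
$\mathit{ne}_x$. Let $\hat r$ be the rule $r$ with every $x$ replaced by
$e_x$. The \emph{guessing program} $\Ph$ consists of the rules $\hat r$ for
$r\in\Pi$ and the \emph{guessing rules} $e_x\lor\mathit{ne}_x\leftarrow$. We
extend an interpretation $\A$ by the correct guesses,
\[
\Ah=\A\cup\{e_x\mid\A\models x\}\cup\{\mathit{ne}_x\mid\A\not\models x\},
\]
so that for all $r\in\Pi$,
\begin{equation}\label{eq:agree}
H(\hat r)\cap\Ah=H(r)\cap\A,
\qquad\text{and}\qquad
\Ah\models B(\hat r)\ \text{ iff }\ \A\models B(r).
\end{equation}
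The \emph{compatible sets} of $\Pi$ are the answer sets of $\Ph$ of the form
$\Ah$.

\leanparagraph{Unfounded Sets}
We state \cite[Definitions~5 and~6]{efkrs} in terms of the rules that prevent
a set from being unfounded, as is customary for loop formulas~\cite{lee}.

\begin{definition}[Support, Unfounded Set]
A rule $r$ \emph{supports} a set $X\subseteq A(\Pi)$ wrt.\ $\A$ iff
\begin{compactitem}
\item[(S1)] $H(r)\cap X\neq\emptyset$ and $H(r)\cap\A\subseteq X$,
\item[(S2)] $\A\models B(r)$, and
\item[(S3)] $\A\setminus X\models B(r)$.
\end{compactitem}
If no rule of $\Pi$ does so, $X$ is an \emph{unfounded set} of $\Pi$ wrt.\
$\A$. If no unfounded set meets $\A$, then $\A$ is \emph{unfounded-free}.
\end{definition}

Two standard facts~\cite{faber,jair} link this notion to answer sets. They are
needed only for the corollaries.
\begin{compactitem}
\item[(F1)] If $X$ is unfounded wrt.\ $\A$, then so is $X\cap\A$.
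\item[(F2)] A model $\A$ of $\Pi$ is an answer set iff it is unfounded-free.
\end{compactitem}
For (F1), a rule that supports $X\cap\A$ also supports $X$. For (F2), every
$r\in f\Pi^{\A}$ has a head atom in $\A$, so it supports $X$ exactly if
$\A\setminus X$ violates it. Hence $X$ is unfounded iff $\A\setminus X$ is a
model of $f\Pi^{\A}$, and this model is smaller than $\A$ iff $X$ meets $\A$.

\section{Proving the Criterion for Skipping the UFS Check}
\label{sec:main}

The criterion is phrased in terms of the following graph on $A(\Pi)$.

\begin{definition}[Dependencies, Directed E-Cycle]
For every $r\in\Pi$ and $h\in H(r)$, there is
\begin{compactenum}[(i)]
\item an \emph{ordinary edge} $h\rightarrow b$ to each unnegated ordinary atom
$b\in B(r)$, and
\item an \emph{e-edge} $h\rightarrow_e c$ to each input $c$ of an external
literal in $B(r)$.
\end{compactenum}
A \emph{directed e-cycle} is a closed walk along these edges that uses at
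least one e-edge. A walk is \emph{in} a set $U$ if all its atoms belong to $U$.
\end{definition}

The e-cycles of~\cite{efkrs} may in addition traverse ordinary edges
backwards. Every directed e-cycle is therefore an e-cycle in that sense, and
the next theorem implies \cite[Proposition~1]{efkrs}.

\begin{theorem}[E-Cycle Theorem]\label{thm:main}
Let $\Pi$ be a finite ground \hex-program, $\A$ an interpretation, and
$U\neq\emptyset$ an unfounded set of $\Pi$ wrt.\ $\A$. If there is no directed
e-cycle in $U$, then some nonempty subset of $U$ is an unfounded set of $\Ph$
wrt.~$\Ah$.
\end{theorem}

\begin{proof}
Suppose that every nonempty subset of $U$ is supported by a rule of $\Ph$
wrt.~$\Ah$. Given $a\in U$, let $V_a$ consist of $a$ and all atoms reachable
from $a$ by a walk in $U$ along ordinary edges. Guessing rules have no head
atom in $U$, so $V_a$ is supported by some $\hat r$ with $r\in\Pi$. Pick
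$h\in H(r)\cap V_a$.

By $V_a\subseteq U$ and (\ref{eq:agree}), the rule $r$ satisfies (S1) and (S2)
for $U$ wrt.\ $\A$. As $U$ is unfounded, (S3) fails: some literal $b\in B(r)$
is true under $\A$ and false under $\A\setminus U$. This $b$ is not a negated
ordinary atom, since deleting atoms cannot falsify one. Nor is it an ordinary
atom, since then $b\in U$ and $h\rightarrow b$ would give $b\in V_a$, contrary
to (S3) for $\hat r$ and $V_a$. So $b$ is external, and as its value changes,
it has an input $a'\in U$.

Thus every $a\in U$ starts a walk $a\rightarrow^{*}h\rightarrow_e a'$ in $U$.
Since $U$ is finite and nonempty, a sequence $a,a',a'',\dots$ exists and
repeats an atom. This yields a directed e-cycle in $U$, a contradiction.\qed
\end{proof}

\begin{example}\label{ex:run}
Let $\Pi=\{p\leftarrow\id{q};\ q\leftarrow s;\ s\leftarrow q\}$. The set
$U=\{p,q,s\}$ is unfounded wrt.\ $\A=\{p,q,s\}$. In $\Ph$, the first rule
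supports $V_p=\{p\}$, and it leads from $p$ to $q$. The set $V_q=\{q,s\}$ has
no support, so it is the desired unfounded set of $\Ph$. If we add
$s\leftarrow\id{p}$ to $\Pi$, then $U$ stays unfounded, $V_q$ becomes
supported, and the proof traces the cycle
$p\rightarrow_e q\rightarrow s\rightarrow_e p$.
\end{example}

The criterion itself \cite[Corollary~1]{efkrs} follows at once.

\begin{corollary}[Skipping the UFS Check]\label{cor:skip}
Let $\Pi$ be a finite ground \hex-program without directed e-cycles. If $\Ah$
is unfounded-free for $\Ph$, then $\A$ is unfounded-free for $\Pi$. In
particular, if $\Ah$ is a compatible set, then $\A$ is an answer set of $\Pi$.
\end{corollary}

\begin{proof}
If an unfounded set $U$ of $\Pi$ meets $\A$, then by (F1) the theorem applies
to $U\cap\A$. It gives a nonempty unfounded set of $\Ph$ inside $\Ah$, which
proves the first claim. A compatible set $\Ah$ is unfounded-free by (F2), and
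$\A$ is a model of $\Pi$ by~(\ref{eq:agree}). So the second claim follows
from the first and (F2).\qed
\end{proof}

The target of an e-edge on an e-cycle is called a \emph{cyclic input atom}
in~\cite{efkrs}. A set without such atoms has no directed e-cycle in it, so
Theorem~\ref{thm:main} also gives \cite[Proposition~2]{efkrs}: if a nonempty
unfounded set of $\Pi$ has no cyclic input atom, then $\Ph$ has a nonempty
unfounded set.

\begin{example}
Excluding only directed e-cycles is a strictly weaker requirement. The program
$\{q\leftarrow;\ p\leftarrow q,\id{q}\}$ has none, but following
$p\rightarrow_e q$ and returning against $p\rightarrow q$ is an e-cycle in the
sense of~\cite{efkrs}.

Finiteness, on the other hand, cannot be dropped. The program
$\{p_i\leftarrow\id{p_{i+1}}\mid i\ge 0\}$ has no e-cycle of either kind. For
$\A=\{p_i\mid i\geq 0\}$, the set $\Ah$ is compatible, although $\emptyset$ is
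a model of $f\Pi^{\A}$.
\end{example}

\begin{remark}
The rule $r$ in the proof of Theorem~\ref{thm:main} lies in $f\Pi^{\A}$.
Moreover, the literal $b$ is not \emph{antimonotone}, i.e., its truth is not
always preserved when atoms are deleted. For a given $\A$, we may therefore
draw edges only for rules of $f\Pi^{\A}$, and e-edges only for literals that
are not antimonotone. Theorem~\ref{thm:main}, Corollary~\ref{cor:skip} and
their proofs hold verbatim for this smaller graph.
\end{remark}

\section{Decomposing the Program}
\label{sec:decomposition}

The criterion can also be applied to each strongly connected component $C$ of
${\rightarrow}\cup{\rightarrow_e}$ separately. Let
$\Pi_C=\{r\in\Pi\mid H(r)\cap C\neq\emptyset\}$, viewed as a program over
$A(\Pi)$. The following statement combines
\cite[Propositions~3 and~4]{efkrs}. The argument is the one given there,
condensed by the use of supports.

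\begin{proposition}[Decomposition]\label{prop:dec}
Let $\Pi$ be a finite ground \hex-program, and consider unfounded sets wrt.\
an interpretation $\A$.
\begin{compactenum}[(i)]
\item A subset of a component $C$ is unfounded for $\Pi$ iff it is unfounded
for $\Pi_C$.
\item If $U\neq\emptyset$ is unfounded for $\Pi$, then for some component $C$,
the set $U\cap C$ is nonempty and unfounded for $\Pi_C$.
\end{compactenum}
\end{proposition}

\begin{proof}
(i) By (S1), only rules of $\Pi_C$ can support a subset of $C$.

(ii) The components form a finite acyclic graph, so among those meeting $U$
there is a $C$ with no edge into $U\setminus C$. Suppose $r$ supports
$U\cap C$. Then $r$ satisfies (S1) and (S2) for $U$, so some $b\in B(r)$ is
true under $\A\setminus(U\cap C)$ and false under $\A\setminus U$. Hence $b$
is an atom of $U\setminus C$ or an external literal with an input in
$U\setminus C$. In both cases there is an edge from $C$ into $U\setminus C$, a
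contradiction.\qed
\end{proof}

\begin{corollary}
Let $\Ah$ be a compatible set of a finite ground \hex-program $\Pi$. Then $\A$
fails to be an answer set iff, for some component $C$ with a directed e-cycle
in it, a nonempty subset of $C\cap\A$ is unfounded for $\Pi_C$ wrt.\ $\A$.
\end{corollary}

\begin{proof}
By (F1), (F2) and Proposition~\ref{prop:dec}, the model $\A$ fails to be an
answer set iff, for some component $C$, a nonempty $X\subseteq C\cap\A$ is
unfounded for $\Pi_C$, or equivalently for $\Pi$. As $\Ah$ is unfounded-free,
Theorem~\ref{thm:main} gives a directed e-cycle in any such $X$.\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the e-cycle theorem by asking why a rule that supports $V_a$ in
$\Ph$ fails to support $U$ in $\Pi$. Compared with~\cite{efkrs}, this removes
the notion of a cut, the construction of cuts, the lemma on deleting them, the
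iteration over e-edges, and the separate lemma that passes from $\Pi$ to $\Ph$.

The shortest other route known to us comes from the theory of
loops~\cite{lee,fll}. One selects a terminal strongly connected component of
the graph induced by $U$, shows as in Proposition~\ref{prop:dec} that it is
unfounded for $\Pi$, observes that it has no e-edge, and then shows that it is
unfounded for $\Ph$. Our proof also avoids this selection and the first of the
two verifications. The sets $V_a$ are defined by ordinary edges alone and need
not be unfounded for $\Pi$, as $V_p$ in Example~\ref{ex:run} shows. External
literals are evaluated only under $\A$ and $\A\setminus U$.

The closest later work on \hex-programs is by Eiter and Kaminski~\cite{ek},
who sharpen the criterion with semantic information about the dependencies of
external sources. To our recollection they also dispense with reversed edges,
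and we claim no priority for the directed form. Harrison and
Lifschitz~\cite[Main Lemma~(b)]{hl} prove a close analogue, which they apply
to aggregates. For infinitary programs in a certain normal form, the stable
models in the sense of Ferraris and Truszczy\'nski are FLP-stable, provided
that no directed path has infinitely many ``FLP-critical'' edges. Using their
result here would require a translation of external atoms into that normal
form and a second notion of reduct. We have not made a step-by-step comparison
with the proofs of~\cite{ek,hl}. Finally, the step of giving each atom of $U$
a successor in $U$ is the usual one for tight programs; see, e.g., the proof
of \cite[Theorem~2]{fl}. Using $V_a$ in place of $\{a\}$ is what forces an
e-edge into each step.

The proof singles out the literals that are true under $\A$ and become false
when $U$ is deleted. Whether a solver gains from approximating them separately
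for each candidate is an experimental question that we have not studied.

\begin{thebibliography}{11}

\bibitem{efkrs}
Eiter, T., Fink, M., Krennwallner, T., Redl, C., Sch\"uller, P.:
Eliminating unfounded set checking for HEX-programs.
In: ASPOCP 2012. arXiv:1301.1390 (2013)

\bibitem{jair}
Eiter, T., Fink, M., Krennwallner, T., Redl, C., Sch\"uller, P.:
Efficient HEX-program evaluation based on unfounded sets.
J. Artif. Intell. Res. 49, 269--321 (2014)

\bibitem{eist}
Eiter, T., Ianni, G., Schindlauer, R., Tompits, H.:
A uniform integration of higher-order reasoning and external evaluations in
answer-set programming. In: IJCAI 2005, pp.~90--96 (2005)

\bibitem{ek}
Eiter, T., Kaminski, T.:
Pruning external minimality checking for ASP using semantic dependencies.
In: LPNMR 2019, pp.~326--339. Springer (2019)

\bibitem{faber}
Faber, W.:
Unfounded sets for disjunctive logic programs with arbitrary aggregates.
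In: LPNMR 2005, pp.~40--52. Springer (2005)

\bibitem{flp}
Faber, W., Pfeifer, G., Leone, N.:
Semantics and complexity of recursive aggregates in answer set programming.
Artif. Intell. 175(1), 278--298 (2011)

\bibitem{fages}
Fages, F.:
Consistency of Clark's completion and existence of stable models.
Journal of Methods of Logic in Computer Science 1, 51--60 (1994)

\bibitem{fl}
Fandinno, J., Lifschitz, V.:
Positive dependency graphs revisited.
Theory Pract. Log. Program. 23(5) (2023). arXiv:2207.08579

\bibitem{fll}
Ferraris, P., Lee, J., Lifschitz, V.:
A generalization of the Lin-Zhao theorem.
Ann. Math. Artif. Intell. 47, 79--101 (2006)

\bibitem{hl}
Harrison, A., Lifschitz, V.:
Relating two dialects of answer set programming.
Theory Pract. Log. Program. 19(5--6) (2019). arXiv:1907.12139

\bibitem{lee}
Lee, J.:
A model-theoretic counterpart of loop formulas.
In: IJCAI 2005, pp.~503--508 (2005)

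\end{thebibliography}
\end{document}
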